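# Recovery Limits of Hyperspectral and Multispectral Image Fusion by Tubal Nuclear Norms: A Spectral Rank Threshold for Tucker Scenes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The blind fusion model of Gao, Ng, and Cui is regularized by the transformed tubal nuclear norm (TTNN), and its theory concerns convergence to stationary points. This paper asks when such a point can be the true image. For scenes of multilinear rank $(L,L,R)$ observed with $K'$ multispectral bands, we find a threshold at $(R-K')L\asymp R^{3/2}$. If $(R-K')L\ge 8R^{3/2}$ and $L$ is at most a quarter of the image height, then almost no positive scene is a stationary point, whatever the data, weights, degradation operators, and real invertible transform. Nonconvex singular value penalties of positive slope fail as well. If $(R-K')L\le R^{3/2}/8$, then known nondegenerate operators and a scene-dependent orthogonal transform recover an open set of scenes from noiseless data. We also bound the error of positive stationary points from below. On explicit scenes of tubal rank at most nine, no real orthogonal transform gives less than half the error of regression with the true blur followed by back-projection. For large Gaussian cores with a random spatial factor, a constant relative error remains for every fixed $R>K'$, also under the Fourier transform.

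## 1. Introduction.

A scene $\mathcal S\in\mathbb R^{I\times J\times K}$ is often observed through a hyperspectral image (HSI) with few pixels and a multispectral image (MSI) with few bands. Without noise, these are

$$\mathcal H=\mathcal S\times_1P_1\times_2P_2\in\mathbb R^{I'\times J'\times K},\qquad \mathcal M=\mathcal S\times_3P_3\in\mathbb R^{I\times J\times K'}.\tag{1.1}$$

For unknown operators, Gao, Ng, and Cui [6] proposed the model

$$\min_{\mathcal X\ge0,\,P_1,P_2,P_3}\ \frac12\|\mathcal H-\mathcal X\times_1P_1\times_2P_2\|_F^2+\frac{\lambda_1}2\|\mathcal M-\mathcal X\times_3P_3\|_F^2+\lambda_2\|\mathcal X\|_\Phi .\tag{1.2}$$

Here $\lambda_1,\lambda_2>0$, and $\|\cdot\|_\Phi$ is the TTNN of a spectral transform $\Phi$, which may depend on the data. The matrices $P_1,P_2$ are subsampled circular convolutions. Their kernels and the rows of $P_3$ lie in unit simplices. The algorithm of [6] smooths the constraint $\mathcal X\ge0$ by its Moreau envelope and starts from a regression of the HSI bands on the MSI bands. Its analysis gives convergence to a stationary point of the smoothed model.

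We examine how far this can be improved towards a recovery guarantee. The test class consists of the Tucker scenes

$$\mathcal S=\mathcal G\times_1U\times_2V\times_3C,\qquad \mathcal G\in\mathbb R^{L_1\times L\times R},\quad L\le L_1,\tag{1.3}$$

where $U,V$ have orthonormal columns and $C\in\mathbb R^{K\times R}$ has rank $R$. They have tubal rank at most $L$ under every transform, so they appear well suited to the TTNN. When $R\le K'$, the bands of a generic scene are linear combinations of the MSI bands, which is the situation that regression is designed for. The question is what the regularizer achieves when $R>K'$.

**1.1. Contributions.** There are three main results.

(i) *A threshold that is sharp up to constants.* Suppose $I'+L_1\le 3I/4$ and $(R-K')L\ge8R^{3/2}$. Then almost no positive scene (1.3) is stationary for (1.2), even if the real transform, the operators, the weights, and the data are chosen with knowledge of the scene (Corollary 4.2). Conversely, suppose $L_1=L$ and $(R-K')L\le R^{3/2}/8$. With known nondegenerate operators, a suitable orthogonal transform recovers an open set of scenes exactly (Theorem 4.4).

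(ii) *Error lower bounds.* For real orthogonal transforms, we construct scenes on which every positive stationary point has at least half the error of an idealized regression estimate (Example 5.3). For large Gaussian cores we prove a relative error bound that also covers the Fourier transform (Theorem 5.5).

(iii) *A convex remedy.* With known operators, a regularizer that couples the bands recovers every scene whose spatial subspaces are visible in the MSI and are mapped injectively by $P_1,P_2$. No bound on $R$ is needed (Proposition 6.1).

Table 1.1

*Noiseless recovery of scenes of multilinear rank $(L,L,R)$.*

| Method | Spectral rank | Scenes recovered |
|---|---|---|
| Coupled Tucker approximation [13] | any | almost all |
| TTNN, best real orthogonal transform (Theorem 4.4) | $(R-K')L\le R^{3/2}/8$ | at least an open set |
| TTNN, best real invertible transform (Corollary 4.2) | $(R-K')L\ge 8R^{3/2}$ | a null set of positive scenes |

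**Note:** The table assumes $L\le\min\{I',J',I/4\}$ and operators of full row rank, with no zero column in $P_1,P_2$. The first two rows use known operators. The last holds for known and unknown ones.

**1.2. Related work.** Earlier recovery results fall into two groups. The first treats fusion by coupled factorizations, including CP [8], block-term [5], and Tucker [13] models. Closest to this paper is the theorem of Prévost et al. [13, Theorem V.4]. For known operators of full row rank, $L\le\min\{I',J'\}$, and $R\le\min\{K,L^2\}$, it shows that (1.1) determines almost every scene of multilinear rank $(L,L,R)$ among the tensors of at most that rank. Thus the failure proved here is not caused by a lack of information. Liu, Wu, and Ma [11] gave a counterexample to exact recovery by coupled structured matrix factorization. It rests on nonuniqueness within the factor model.

The second group treats convex regularizers under random measurements. Song, Ng, and Zhang [15] proved exact TTNN recovery from randomly sampled entries and proposed the data-dependent transform used in [6]. Kong, Lu, and Lin [9] studied how to optimize the transform. Mu et al. [12] showed that sums of nuclear norms of unfoldings are suboptimal for Tucker tensors under Gaussian measurements. These results do not concern the measurements (1.1). We know of no earlier lower bound for TTNN fusion that is uniform over transforms.

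**1.3. Organization.** Section 2 collects standard tools. Section 3 derives a necessary condition for stationarity. The threshold is proved in Section 4 and the error bounds in Section 5. Section 6 gives the convex remedy, and Section 7 concludes.

## 2. Preliminaries.

Tensors are calligraphic, $X_{(n)}$ is the mode-$n$ unfolding of $\mathcal X$, and $\mathrm{Id}$ is the identity matrix. "Positive" always means entrywise strictly positive. We write $\|\cdot\|_2$ and $\|\cdot\|_*$ for the spectral and nuclear norms, $\sigma_i$ for the $i$th largest singular value, and $|A|=(A^HA)^{1/2}$. The frontal slices of $\mathcal G$ are $G_1,\dots,G_R$, and $G(x)=\sum_rx_rG_r$.

**Definition 2.1** (TTNN [15]). *For an invertible $K\times K$ matrix $\Phi$, let $\hat X_1,\dots,\hat X_K$ be the frontal slices of $\mathcal X\times_3\Phi$, and set $\|\mathcal X\|_\Phi=\sum_k\|\hat X_k\|_*$. We call $\Phi$ admissible if it is unitary and complex conjugation permutes its rows.*

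Real orthogonal matrices and the Fourier matrix are admissible. If $\phi_k^\top$ is the $k$th row of $\Phi C$, then the scene (1.3) has $\hat S_k=UG(\phi_k)V^\top$.

We use the dimension theory of semialgebraic sets [2, Section 2.8]. Semialgebraic images and closures do not increase dimension, and sets of positive codimension are null. The $m\times n$ matrices of rank at most $r$ have codimension $(m-r)(n-r)$.

**Lemma 2.2** (Subgradients [10, 16]). *(a) If $X=U_X\Sigma V_X^H$ is a compact SVD, then*
$$\partial\|X\|_*=\{U_XV_X^H+Z:\ U_X^HZ=0,\ ZV_X=0,\ \|Z\|_2\le1\}.$$
*(b) Let $g$ be continuous on $[0,\infty)$ and continuously differentiable on $(0,\infty)$. Let $W$ be a limiting subgradient of $\sum_ig(\sigma_i(\cdot))$ at a real matrix $X$. Then some compact SVD $X=\sum_i\sigma_iu_iv_i^\top$ satisfies $Wv_i=g'(\sigma_i)u_i$ for all $i$.*

The *tangent space* at $X$ consists of the matrices $D$ with $(\mathrm{Id}-U_XU_X^H)D(\mathrm{Id}-V_XV_X^H)=0$. We call $U_XV_X^H$ the *sign* of $X$. For tensors, both notions are applied to each transformed slice.

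**Lemma 2.3** (Dual certificate, cf. [3]). *Let $\Phi$ be real orthogonal, and let $\mathbb T$ be the tangent space at $\mathcal S$. Let $\mathscr A$ be a linear map that is injective on $\mathbb T$. Suppose that the range of $\mathscr A^*$ contains $\operatorname{sign}(\mathcal S)+\mathcal Z$, with $\mathcal Z\perp\mathbb T$ and $z=\max_k\|\hat Z_k\|_2<1$. Then $\mathcal S$ is the unique minimizer of $\|\mathcal X\|_\Phi$ subject to $\mathscr A\mathcal X=\mathscr A\mathcal S$.*

*Proof.* For $0\ne\mathcal D\in\ker\mathscr A$, Lemma 2.2(a) gives $\|\mathcal S+\mathcal D\|_\Phi-\|\mathcal S\|_\Phi\ge(1-z)\|P_{\mathbb T^\perp}\mathcal D\|_\Phi>0$. ■

**Lemma 2.4** (Random matrices [1, 4]). *(a) Let $\xi$ be a real or complex random variable with mean zero, variance one, and finite fourth moment. Let $A$ be an $L_1\times L$ matrix of independent copies of $\xi/\sqrt{L_1}$, where $L\to\infty$ and $L/L_1\to\gamma\in(0,1]$. In probability, $\|A\|_2\to1+\sqrt\gamma$, and the empirical law of the singular values converges to an atomless law $\mu_\gamma$ on $[1-\sqrt\gamma,1+\sqrt\gamma]$. Its second and fourth moments are $1$ and $1+\gamma$, and $\mu_1$ has density at most $2/\pi$.*

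*(b) Let $\Gamma$ be a standard Gaussian $q\times n$ matrix with $q\ge n$. Each of the events $\sigma_n(\Gamma)<\sqrt q-\sqrt n-u$ and $\sigma_1(\Gamma)>\sqrt q+\sqrt n+u$ has probability at most $e^{-u^2/2}$. The same bound holds for a 1-Lipschitz function of $\Gamma$ exceeding its median by $u$.*

## 3. Structure of the stationary points.

In this section we extract from (1.2) a condition in which the data, the weights, $P_2$, and $P_3$ no longer appear.

**3.1. The detail lost by an unknown blur.** Let $I=dI'$ with an integer $d\ge2$. As in [6], $P_1=P(b)$ consists of every $d$th row of the circulant matrix of a kernel $b$ in the unit simplex. Let $\mathfrak Q$ be the closure of the set of orthogonal projectors onto the spaces $\ker P(b)$. Identify $\mathbb C^I$ with $\mathbb C^{I'}\otimes\mathbb C^d$, and let $(f_\omega)$ be the orthonormal Fourier basis of $\mathbb C^{I'}$.

**Lemma 3.1.** *(a) Every $Q\in\mathfrak Q$ has the form*
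$$Q=\mathrm{Id}-\sum_\omega f_\omega f_\omega^H\otimes w_\omega w_\omega^H,\qquad w_\omega\in\mathbb C^d,\quad\|w_\omega\|\in\{0,1\}.\tag{3.1}$$
*In particular, $\operatorname{rank}Q\ge I-I'$.*

*(b) If $I'+L_1\le3I/4$, then almost every $U$ satisfies $\operatorname{rank}(QU)\ge L_1-3$ for all $Q\in\mathfrak Q$.*

*Proof.* The rows of $P(b)$ are the shifts by multiples of $d$ of one vector $\sum_\omega f_\omega\otimes p_\omega$. The shift has distinct eigenvalues on the $f_\omega$, so the complex span of the rows is that of the vectors $f_\omega\otimes p_\omega$. This gives (3.1), a form that is preserved under limits.

For (b), we may assume $L_1\ge4$. Fix $Q$ of rank $q$. The matrices $\Gamma\in\mathbb R^{I\times L_1}$ with $\operatorname{rank}(Q\Gamma)\le L_1-4$ have codimension $4(q-L_1+4)>I$. The set $\mathfrak Q$ is semialgebraic of dimension at most $I-1$, so the union over $Q$ is null. For $\Gamma$ of full rank the property depends only on its range, and (b) follows. ■

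**3.2. A rank condition on the subgradients.** We say that a real matrix $W$ is *aligned* with $X$ if some compact SVD $X=\sum_i\sigma_iu_iv_i^\top$ satisfies $Wv_i=\omega_iu_i$ with all $\omega_i>0$.

**Definition 3.2.** *Let $\Phi$ be admissible. A real tensor $\mathcal X$ is a $\Phi$-candidate if there are $Q\in\mathfrak Q$ and $W_k\in\partial\|\hat X_k\|_*$, real when $\Phi$ is real, such that*
$$\dim\operatorname{span}\{QW_1,\dots,QW_K\}\le K'.\tag{3.2}$$
*It is a weak candidate if (3.2) holds for some real invertible $\Phi$, some $Q\in\mathfrak Q$, and some $W_k$ aligned with $\hat X_k$.*

From now on, a *stationary point* is the $\mathcal X$-component of a stationary point of (1.2) or of its Moreau smoothing. The data, the positive weights, the kernel $b$, and the matrices $P_2,P_3$ are arbitrary. For the TTNN, we also include the solutions of the exact-fit problem
$$\min_{\mathcal X\ge0}\|\mathcal X\|_\Phi\quad\text{s.t.}\quad \mathcal X\times_1P_1\times_2P_2=\mathcal H,\quad\mathcal X\times_3P_3=\mathcal M.\tag{3.3}$$

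**Lemma 3.3.** *(a) For admissible $\Phi$, every positive stationary point is a $\Phi$-candidate.*

*(b) For real invertible $\Phi$, every positive stationary point is a weak candidate. This remains true if the TTNN in (1.2) is replaced by $\sum_{k,i}g(\sigma_i(\hat X_k))$, with $g$ as in Lemma 2.2(b) and $g'>0$.*

*(c) The tensors that are $\Phi$-candidates for some real orthogonal $\Phi$ form a closed set.*

*Proof.* Near a positive point, both the indicator of $\mathcal X\ge0$ and its Moreau envelope vanish. Hence the regularizer has a subgradient of the form
$$\mathcal Z=\mathcal A\times_1P_1^\top\times_2P_2^\top+\mathcal B\times_3P_3^\top .$$
Let $Q$ project onto $\ker P_1$. Since $QP_1^\top=0$, the slices of $\mathcal Z\times_1Q$ are combinations of the $K'$ slices of $\mathcal B\times_1Q$. This property survives multiplication in the third mode.

In (a), the chain rule gives $\mathcal Z=\operatorname{Re}(\mathcal W\times_3\Phi^H)$ with slices $W_k\in\partial\|\hat X_k\|_*$. Let row $\bar k$ of $\Phi$ be the conjugate of row $k$. Replace $W_k$ by $(W_k+\overline{W_{\bar k}})/2$, which is again a subgradient. Then $\mathcal W=\mathcal Z\times_3\Phi$, and (3.2) follows. In (b), take $\mathcal W=\mathcal Z\times_3\Phi^{-\top}$. Its slices are aligned with the $\hat X_k$ by Lemma 2.2.

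For (c), note that $\Phi$, $Q$, and the $W_k$ range over compact sets. The graph of the subdifferential and condition (3.2) are both closed. ■

## 4. The spectral rank threshold.

**4.1. Failure above the threshold.** A slice is the product of its subgradient and a symmetric matrix. Under (3.2), therefore, the slices beyond the first $K'$ have only about half of their degrees of freedom, or fewer. The proof below compares this loss with the freedom in the transform and the blur.

**Theorem 4.1.** *Let $I'+L_1\le3I/4$ and $K'<R$, and put $r_0=\lfloor\sqrt{R-1}\rfloor$. Suppose that*
$$(R-K')\Big(\frac{L-7}2-\frac{K'}L\Big)>\frac{R^2}L+K'(r_0+1)+3,\tag{4.1}$$
*which holds whenever $(R-K')L\ge8R^{3/2}$. Then, for almost every $U$, every $V$ and $C$, and almost every $\mathcal G$, the scene (1.3) is not a weak candidate.*

*Proof.* Fix $U$ as in Lemma 3.1(b). The $L_1\times L$ matrices of rank below $L-r_0$ have codimension at least $(r_0+1)^2\ge R$, while the lines in $\mathbb R^R$ form a family of dimension $R-1$. After discarding a null set of cores, we may thus assume
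$$\operatorname{rank}G(x)\ge L-r_0\qquad\text{for all }x\in\mathbb R^R\setminus\{0\}.\tag{4.2}$$

Suppose that the scene is a weak candidate, with witnesses $\Phi,Q,W_k$. Let $F=(QU)^\dagger$. Then $FQU=\mathrm{Id}-\Pi$, where $\Pi$ is an orthogonal projector of rank at most $3$. Put
$$A_k=G(\phi_k),\qquad Y_k=FQW_kV.$$
Alignment of $W_k$ with $UA_kV^\top$ gives a compact SVD $A_k=\sum_i\sigma_iu_iv_i^\top$ with $Y_kv_i=\omega_i(\mathrm{Id}-\Pi)u_i$. Consequently,
$$A_k=Y_kB_k+\Pi A_k,\qquad B_k=\sum_i(\sigma_i/\omega_i)v_iv_i^\top=B_k^\top.\tag{4.3}$$
Since $\Phi C$ has rank $R$, we can relabel so that $\phi_1,\dots,\phi_R$ form a basis. By (3.2), we can also arrange that $Y_1,\dots,Y_{K'}$ span $Y_1,\dots,Y_R$.

The core is determined by this basis and by $A_1,\dots,A_R$. It is therefore a semialgebraic function of the following parameters.

1. The basis and $\Pi$, of dimension at most $R^2+3L_1$.
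2. For each $k\le K'$, the compact SVD of $A_k$, the numbers $\omega_i$, and the restriction of $Y_k$ to $\ker A_k$. These determine $A_k$ and $Y_k$. If $A_k$ has rank $r$, then by (4.2) their dimension is
$$r(L_1+L-r)+r+(L-r)L_1\le L_1L+L+r_0L_1.$$
3. For each $K'<k\le R$, the coefficients of $Y_k$ in $Y_1,\dots,Y_{K'}$, the symmetric matrix $B_k$, and $\Pi A_k$. These determine $A_k$ by (4.3), and their dimension is at most $K'+L(L+1)/2+3L$.

Subtract the total from $RL_1L$. Since $L\le L_1$, the difference is at least
$$L_1\Big[(R-K')\Big(\frac{L-7}2-\frac{K'}L\Big)-\frac{R^2}L-K'(r_0+1)-3\Big]>0.$$
Thus the cores in question form a null set.

Finally, put $t=R-K'$. Condition (4.1) reads
$$\tfrac12tL>\big(\tfrac72t+K'+3\big)+K'r_0+(tK'+R^2)/L.$$
If $tL\ge8R^{3/2}$, then $L\ge8\sqrt R$. As $R\ge2$ and $K'\ge1$, the three terms on the right are at most $2.66R^{3/2}$, $R^{3/2}$, and $\frac5{32}R^{3/2}$. Their sum is less than $4R^{3/2}$. ■

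**Corollary 4.2.** *Under the assumptions of Theorem 4.1, almost every positive scene (1.3) has the following properties.*

*(a) It is not a stationary point for any real invertible transform, with the TTNN or with any penalty of Lemma 3.3(b).*

*(b) It has positive distance from the set of all TTNN stationary points, taken over all data, weights, smoothing parameters, operators, and real orthogonal transforms.*

*Proof.* Part (a) follows from Lemma 3.3(b). For (b), the positive stationary points lie in the closed set of Lemma 3.3(c). That set consists of weak candidates, so it does not contain $\mathcal S$. Every other stationary point is at distance at least $\min_{i,j,k}\mathcal S_{ijk}$. ■

*Remark* 4.3. Part (a) covers Schatten-$p$ and logarithmic penalties. Part (b) excludes recovery in the limit $\lambda_2\to0$. The Hyperion/Sentinel-2 format in [6] has $I=300$, $I'=100$, $J'=160$, and $K'=4$. There, with $L_1=L$, the corollary applies to $R=5$ with $39\le L\le100$, and to $R=8$ with $17\le L\le100$. By [13], almost all of these scenes are recoverable when the operators are known and have full row rank.

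**4.2. Recovery below the threshold.** The term $K'r_0$ in (4.1) arises because a well-chosen transform can make slices singular. We now show that this freedom can really be used.

**Theorem 4.4.** *Let $P_1,P_2$ be nonnegative matrices of rank at least $L$ with no zero column, and let $P_3$ have rank $K'$. Suppose that $L_1=L$, $R\le\min\{K,L^2\}$, and*
$$(R-K')L\le R^{3/2}/8.$$
*Then there is a nonempty open set of parameters $(\mathcal G,U,V,C)$ on which the scene (1.3) is positive and, for some real orthogonal $\Phi$, is the unique solution of (3.3) with data (1.1).*

*Proof.* We may take $C$ orthonormal by absorbing $(C^\top C)^{1/2}$ into the core. Put $t=R-K'$, and first suppose $t\ge1$.

*Step 1: a pattern of kernels.* Since $L\ge\sqrt R$, we have $t\le R/8$. Let $q$ be the largest odd integer not exceeding $R/t$. Then $q\ge R/t-2\ge3R/(4t)$. Split $\{1,\dots,R\}$ into $q$ groups, each of size at least $t$. Split $\{1,\dots,L\}$ into possibly empty blocks $N_1,\dots,N_q$ of size at most $\lceil L/q\rceil$. As $R\ge8$,
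$$|N_g|^2\le(\sqrt R/6+1)^2\le\frac{5R}{16}\le\frac{(q-1)t}2.\tag{4.4}$$
Write $N(k)=N_g$ when $k$ is in group $g$, and choose the labels so that $1\notin N(1)$.

Let $\mathbb L$ be the linear space of cores whose slices are block diagonal with $G_k[N(k)]=0$. Here $A[N]$ denotes a principal submatrix. Consider two conditions on $\mathcal G\in\mathbb L$:

(A) all other diagonal blocks of each $G_k$ are nonsingular;

(B) the map $\Omega\mapsto\big(\sum_l\Omega_{kl}G_l[N(k)]\big)_{k\le R}$, defined on skew-symmetric matrices, is onto $\bigoplus_k\mathbb R^{N(k)\times N(k)}$.

Both conditions are Zariski open, and (A) is clearly satisfiable. To satisfy (B), set $G_l[N_g]=0$ unless $l$ is in one of the groups $g+1,\dots,g+(q-1)/2$ modulo $q$. By (4.4), the remaining blocks can be chosen to span $\mathbb R^{N_g\times N_g}$. Each independent entry of $\Omega$ then enters at most one component, and each component is onto. Hence (A) and (B) hold together on a dense subset of $\mathbb L$.

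*Step 2: a base scene.* Choose the columns of $U$ in the row space of $P_1$, the first being a positive multiple of $P_1^\top\mathbf 1$. Choose $V$ in the same way from $P_2$. Choose $C$ with positive first column so that any $\min\{R,K'\}$ columns of $P_3C$ are independent. This is possible because the latter condition is generic.

The core with $G_1=e_1e_1^\top$ and all other slices zero lies in $\mathbb L$ and gives a positive scene. A nearby core in $\mathbb L$ therefore gives a positive scene and satisfies (A) and (B). Fix this core, and let $\Phi=[C,C_\perp]^\top$ be orthogonal. Then $\hat S_k=UG_kV^\top$ for $k\le R$, and the other slices vanish.

*Step 3: a certificate.* Let $\mathscr A$ be the measurement map (1.1). Each slice of $\operatorname{sign}(\mathcal S)$ has the form $P_1^\top AP_2$, so $\operatorname{sign}(\mathcal S)$ lies in the range of $\mathscr A^*$.

To prove injectivity on $\mathbb T$, let $\mathcal D\in\mathbb T\cap\ker\mathscr A$. Tangency gives $\hat D_k=0$ for $k>R$, and $U_\perp^\top\hat D_kV_\perp=0$ for all $k$. The HSI equation gives $U^\top\hat D_kV=0$. For $i\in N_g$, the MSI equation gives
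$$\sum_{k\le R}(P_3C)_{jk}\,U_\perp^\top\hat D_kVe_i=0,\qquad j=1,\dots,K'.$$
If $k$ is in group $g$, then $G_ke_i=0$, so its term vanishes by tangency. At most $R-t=K'$ terms remain, and they vanish because the corresponding columns of $P_3C$ are independent. Thus $U_\perp^\top\hat D_kV=0$. Symmetrically $U^\top\hat D_kV_\perp=0$, and so $\mathcal D=0$.

*Step 4: perturbation.* Let $\mathcal G'$ be near $\mathcal G$, and let $\Theta=e^\Omega$ be near the identity. By (A), we can form the Schur complement of $\sum_l\Theta_{kl}G_l'$ onto the block $N(k)$. At $(\mathcal G,0)$ these complements vanish, and their derivative in $\Omega$ is the map in (B). The implicit function theorem gives orthogonal matrices $\Theta(\mathcal G')$, tending to the identity as $\mathcal G'\to\mathcal G$, for which all the complements vanish.

For nearby parameters $(\mathcal G',U',V',C')$, take $\Phi'=[C'\Theta^\top,C'_\perp]^\top$ with $C'_\perp$ near $C_\perp$. Every transformed slice keeps its rank, so the tangent space $\mathbb T'$ and the sign are close to those at the base scene. Hence $\mathscr A$ remains uniformly injective on $\mathbb T'$, and $P_{\mathbb T'}\mathscr A^*$ is onto $\mathbb T'$ with a bounded right inverse. A small correction of the certificate in Step 3 now has tangent part $\operatorname{sign}(\mathcal S')$ and a small orthogonal part. Lemma 2.3 applies, and positivity persists.

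If $t\le0$, take every $N(k)$ empty, every $G_k$ nonsingular, and $\Theta=\mathrm{Id}$. Steps 2–4 still apply, because all $R$ columns of $P_3C$ are independent. ■

## 5. Error lower bounds.

Corollary 4.2 does not say how large the error is. In this section we quantify it for a Tucker texture on a constant background:
$$\mathcal S=\beta\,\mathbf 1\otimes\mathbf 1\otimes\mathbf 1+\mathcal T,\qquad\mathcal T=\mathcal G\times_1U\times_2V\times_3C,\qquad U^\top\mathbf 1=0,\quad V^\top\mathbf 1=0.\tag{5.1}$$

**5.1. From subgradients to distances.** The first inequality below is in the spirit of Higham's comparison of the polar factor with the nearest positive semidefinite matrix [7].

**Lemma 5.1.** *If $W\in\partial\|X\|_*$, then $\|X-S\|_F\ge\frac12\big\|S-W|S|\big\|_F$ for every $S$. Consequently, for a scene (5.1) and a $\Phi$-candidate $\mathcal X$ with witnesses $Q,W_k$,*
$$4\|\mathcal X-\mathcal S\|_F^2\ge\sum_k\big\|QUG(\phi_k)-QW_kV|G(\phi_k)|\big\|_F^2.\tag{5.2}$$

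*Proof.* By Lemma 2.2(a), $X=PW$ with $P=(XX^H)^{1/2}$. Let $S=\sum_i\sigma_iu_iv_i^H$ be a compact SVD, and let $\Sigma=\operatorname{Diag}(\sigma_i)$. Let $M$ have columns $m_i=(u_i+Wv_i)/2$, so that $\|M\|_2\le1$. Since $P\succeq0$,
$$\operatorname{Re}\langle S,X\rangle=\sum_i\sigma_i\operatorname{Re}(u_i^HPWv_i)\le\sum_i\sigma_im_i^HPm_i\le\|X\|_F\|M\Sigma\|_F.$$
Completing the square and using the parallelogram law, we get
$$\|X-S\|_F^2\ge\|S\|_F^2-\|M\Sigma\|_F^2\ge\frac14\sum_i\sigma_i^2\|u_i-Wv_i\|^2.$$
This is the first claim.

For (5.2), apply it to each transformed slice. Multiply the residual by $Q$ on the left and by $V$ on the right, which cannot increase its norm. The orthogonality in (5.1) gives $\hat S_kV=UG(\phi_k)$ and $|\hat S_k|V=V|G(\phi_k)|$. Sum over $k$, using that $\Phi$ is unitary. ■

We also use the Eckart–Young theorem for $\Phi C$. For every subspace $\mathbb E$ of dimension at most $K'$, it gives
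$$\sum_k\operatorname{dist}(\phi_k,\mathbb E)^2\ge\sum_{r>K'}\sigma_r(C)^2.\tag{5.3}$$

**5.2. An explicit example.** Call a square core a *Hurwitz–Radon core* if $G(x)^\top G(x)=\|x\|^2\,\mathrm{Id}$ for all real $x$. Such cores exist for every $R$, with $L$ a suitable power of two. Octonion multiplication gives one with $R=L=8$ [14].

**Theorem 5.2.** *Let $\mathcal S$ be a scene (5.1) with a Hurwitz–Radon core, and put $\tau(U)=\min_{Q\in\mathfrak Q}\|QU\|_F^2$. For every real orthogonal $\Phi$, every positive stationary point satisfies*
$$\|\mathcal X-\mathcal S\|_F^2\ge\frac{\tau(U)}4\sum_{r>K'}\sigma_r(C)^2.$$

*Proof.* Assume $\tau(U)>0$, and take $Q,W_k$ from Lemma 3.3(a). The linear map $\iota(x)=QUG(x)$ satisfies $\|\iota(x)\|_F=\|QU\|_F\|x\|$. Project $\operatorname{span}_k\{QW_kV\}$ orthogonally onto the range of $\iota$. By (3.2), the image is $\iota(\mathbb E)$ with $\dim\mathbb E\le K'$. Since $|G(\phi_k)|=\|\phi_k\|\,\mathrm{Id}$, the $k$th term of (5.2) is at least $\|QU\|_F^2\operatorname{dist}(\phi_k,\mathbb E)^2$. Now apply (5.3). ■

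*Example* 5.3. Take the octonion core, $K'\le7$, $J=dJ'$, and $I',J'\ge17$. Let the true $P_1,P_2$ average disjoint blocks of $d$ pixels. Let the rows of $P_3$ sum to one, and let $C$ be orthonormal with $\operatorname{rank}(P_3C)=K'$.

Put $h=\mathbf 1/\sqrt d\in\mathbb R^d$, and choose a unit vector $h'\perp h$. Let $a_j=(f_j+f_{-j})/\sqrt2$ for $1\le j\le8$, and let $a_9=a_1$. Define $a_j'\in\mathbb R^{J'}$ in the same way. For $0<\theta\le\pi/4$, let $U$ and $V$ have columns
$$u_j=\cos\theta\;a_j\otimes h+\sin\theta\;a_{j+1}\otimes h',\qquad v_j=a_j'\otimes h.$$
For large $\beta$, the scene (5.1) is positive. It has tubal rank at most nine under every transform.

By (3.1), every $Q\in\mathfrak Q$ satisfies
$$\|(\mathrm{Id}-Q)U\|_F^2=\frac12\sum_{0<|\omega|\le8}\big(\cos^2\theta\,|w_\omega^Hh|^2+\sin^2\theta\,|w_\omega^Hh'|^2\big)\le8\cos^2\theta,$$
with equality for the true blur. Thus $\tau(U)=8\sin^2\theta$, and Theorem 5.2 gives
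$$\|\mathcal X-\mathcal S\|_F^2\ge2(8-K')\sin^2\theta.\tag{5.4}$$

Now run the initializer of [6] with the true blur and no ridge term. That is, regress the HSI bands on a constant and the degraded MSI bands, and apply the coefficients to the full MSI. Since $\|P_1UG(x)V^\top P_2^\top\|_F$ is proportional to $\|x\|$, the result $\mathcal S^0$ is (5.1) with the rows of $C$ projected onto the row space of $P_3C$. Back-project the residual:
$$\mathcal S^1=\mathcal S^0+(\mathcal H-\mathcal S^0\times_1P_1\times_2P_2)\times_1P_1^\dagger\times_2P_2^\dagger.$$
Then $\mathcal S-\mathcal S^1=(\mathcal S-\mathcal S^0)\times_1Q$ for the true $Q$, so
$$\|\mathcal S^1-\mathcal S\|_F^2=8(8-K')\sin^2\theta.$$
By (5.4), for every real orthogonal transform, every positive stationary point has at least half the error of $\mathcal S^1$. Proposition 6.1 recovers the same scenes exactly.

**5.3. Gaussian scenes.** We next show that an error floor needs no special algebraic structure. Put $\ell=\lceil\sqrt L\,\rceil$ and
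$$s(U)=\min_{Q\in\mathfrak Q}\sigma_{L_1-\ell}(QU),\qquad\rho(C)=\frac{\big(\sum_{r>K'}\sigma_r(C)^2\big)^{1/2}}{\|C\|_F}.$$
The first quantity measures the detail that every blur loses. The second is positive exactly when $R>K'$.

**Lemma 5.4.** *Let $I'+L_1\le3I/4$, and let $U$ be uniformly distributed among the orthonormal frames orthogonal to $\mathbf 1$. As $L\to\infty$, in probability,*
$$s(U)\ge\frac{\sqrt{I-I'}-\sqrt{L_1}}{\sqrt I+\sqrt{L_1}}-o(1)\ge\frac1{16}-o(1).$$

*Proof.* Let $\Gamma$ be a standard Gaussian $I\times L_1$ matrix, and let $\Gamma_0$ be $\Gamma$ with its column means removed. We may take $U=\Gamma_0(\Gamma_0^\top\Gamma_0)^{-1/2}$. Since $\Gamma-\Gamma_0$ has rank at most one,
$$\sigma_{L_1-\ell}(QU)\ge\sigma_{L_1-\ell+1}(Q\Gamma)/\|\Gamma\|_2.$$

Fix $Q$ and $\varepsilon>0$, and put $a=\sqrt{I-I'}-\sqrt{L_1}-2$. The function $\big(\sum_{i\le L_1}(a-\sigma_i(Q\Gamma))_+^2\big)^{1/2}$ is 1-Lipschitz in $\Gamma$, and it has median zero by Lemma 2.4(b). It is at least $\varepsilon\sqrt{\ell I}$ when $\sigma_{L_1-\ell+1}(Q\Gamma)\le a-\varepsilon\sqrt I$. This event therefore has probability at most $e^{-\varepsilon^2\ell I/2}$.

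By (3.1), $\mathfrak Q$ has an $\varepsilon$-net in the spectral norm of size $(O(1)/\varepsilon)^{2I}$. Since $\ell\to\infty$, the union bound over the net tends to zero. Passing from the net to $\mathfrak Q$ costs at most $\varepsilon\|\Gamma\|_2$, and $\|\Gamma\|_2\le(1+o(1))(\sqrt I+\sqrt{L_1})$. As $\varepsilon$ is arbitrary, the first inequality follows. The second follows from $I-I'-L_1\ge I/4$. ■

**Theorem 5.5.** *Fix $R>K'$ and $\delta>0$. Let $\mathcal G$ have independent $N(0,1/L_1)$ entries, where $L\to\infty$ and $L/L_1\to\gamma\in(0,1]$. With probability tending to one, the following holds for all scenes (5.1) with this core, all admissible $\Phi$, and all positive stationary points $\mathcal X$:*
$$\|\mathcal X-\mathcal S\|_F\ge(c-\delta)\|\mathcal T\|_F,\qquad c=\begin{cases}\dfrac{1-\sqrt\gamma}{2\sqrt{1+\gamma}}\,s(U)\rho(C),&\gamma<1,\\[2mm] s(U)^2\rho(C)^2/42,&\gamma=1.\end{cases}$$

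*Proof.* Write $s=s(U)\le1$ and $\rho=\rho(C)$, and assume $s>0$. Let $\nu$ be the mean of $\mu_\gamma$. Hölder's inequality gives $\nu\ge(1+\gamma)^{-1/2}$.

Lemma 2.4(a) applies to $G(x)$ for each fixed unit vector $x\in\mathbb C^R$. With probability tending to one, $x\mapsto G(x)$ is $3\sqrt R$-Lipschitz in the spectral norm. A finite net and Weyl's inequality therefore make the following estimates uniform over unit vectors:
$$\|G(x)\|_2\le2+o(1),\qquad\|G(x)\|_F=(1+o(1))\sqrt L,\qquad\|G(x)\|_*=(\nu+o(1))L.$$
Likewise, uniformly in $x$ and $\eta$, at most $(\kappa+o(1))L$ singular values of $G(x)$ lie below $\eta$, where $\kappa=\mu_\gamma([0,\eta])$. All the $o(1)$ terms below are controlled by $\mathcal G$ and $L$ alone. In particular, $\|\mathcal T\|_F=(1+o(1))\sqrt L\|C\|_F$.

Define $\Psi(Y)=(\operatorname{tr}G_r^\top Y)_{r\le R}$. Since $x^H\Psi(Y)=\operatorname{tr}(G(x)^HY)$,
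$$\|\Psi(Y)\|\le(1+o(1))\min\big\{\nu L\|Y\|_2,\ \sqrt L\|Y\|_F,\ 2\|Y\|_*\big\}.\tag{5.5}$$
For $\phi_k\ne0$, put $x_k=\phi_k/\|\phi_k\|$, and write $G(x_k)=O_k|G(x_k)|$ with $O_k^HO_k=\mathrm{Id}$. Then $x_k^H\Psi(O_k)=(\nu+o(1))L$, and (5.5) bounds $\|\Psi(O_k)\|$ by $(\nu+o(1))L$. Hence
$$\|\Psi(O_k)-\nu Lx_k\|=o(L).\tag{5.6}$$

Take $Q,W_k$ from Lemma 3.3(a). A truncated pseudoinverse $F$ of $QU$ satisfies $\|F\|_2\le1/s$ and $FQU=\mathrm{Id}-\Pi$, where $\Pi$ is an orthogonal projector of rank $\ell$. Put $Y_k=FQW_kV$. Then $\|O_k-Y_k\|_2\le2/s$, and $\mathbb E=\Psi(\operatorname{span}_k\{Y_k\})$ has dimension at most $K'$.

Let $E_k$ project onto the right singular vectors of $G(x_k)$ with singular value at least $\eta$. Split $O_k-Y_k$ along $E_k$ and $\mathrm{Id}-E_k$, and apply the last two bounds in (5.5). Together with (5.6), this gives
$$s\|(O_k-Y_k)E_k\|_F\ge\sqrt L\,\big(s\nu\operatorname{dist}(x_k,\mathbb E)-4\kappa-o(1)\big).$$
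The square root of the $k$th term in (5.2) is therefore at least
$$\|\phi_k\|\,\eta s\big(\|(O_k-Y_k)E_k\|_F-\sqrt\ell\big)\ge\eta\sqrt L\,\big(s\nu\operatorname{dist}(\phi_k,\mathbb E)-(4\kappa+o(1))\|\phi_k\|\big).$$
The triangle inequality in $\mathbb R^K$ and (5.3) now yield
$$\|\mathcal X-\mathcal S\|_F\ge\frac\eta2\big(s\nu\rho-4\kappa-o(1)\big)\|\mathcal T\|_F.$$

If $\gamma<1$, take $\eta=1-\sqrt\gamma$, so that $\kappa=0$. If $\gamma=1$, take $\eta=s\rho/8$. Then $4\kappa\le s\rho/\pi$, and $(2^{-1/2}-1/\pi)/16>1/42$. ■

*Remark* 5.6. The Frobenius bounds are proved only for positive stationary points. In the maximum norm this restriction can be dropped when $\beta\ge2\|\mathcal T\|_\infty$. Indeed, a nonpositive entry of $\mathcal X$ is then wrong by at least $\|\mathcal T\|_\infty\ge\|\mathcal T\|_F/\sqrt{IJK}$. Thus the lower bounds on $\|\mathcal X-\mathcal S\|_F$ in Theorems 5.2 and 5.5, divided by $\sqrt{IJK}$, bound $\|\mathcal X-\mathcal S\|_\infty$ from below at every stationary point.

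## 6. A convex regularizer without the threshold.

The TTNN treats the transformed slices separately, so it does not reward them for sharing singular subspaces. The algorithm of [13] reads these subspaces from the MSI. The same idea can be put into a convex penalty:
$$\psi_\alpha(\mathcal X)=\big\|[\alpha M_{(1)},X_{(1)}]\big\|_*+\big\|[\alpha M_{(2)},X_{(2)}]\big\|_*.$$

**Proposition 6.1.** *Assume (1.1). For $n=1,2$, suppose that $M_{(n)}$ and $S_{(n)}$ have the same column space $\mathbb U_n$, and that $P_n$ is injective on $\mathbb U_n$. Then, for all sufficiently large $\alpha$, the scene $\mathcal S$ is the unique minimizer of $\psi_\alpha$ subject to $\mathcal X\times_1P_1\times_2P_2=\mathcal H$.*

*Proof.* Write $S_{(n)}=M_{(n)}N$. Every vector in the row space of $Z=[\alpha M_{(n)},S_{(n)}]$ has the form $(\alpha y,N^\top y)$. Hence the matrix $V_Z$ of right singular vectors satisfies $\|[0,D_{(n)}]V_Z\|_F\le\alpha^{-1}\|N\|_2\|\mathcal D\|_F$ for every $\mathcal D$. Lemma 2.2(a) then gives
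$$\psi_\alpha(\mathcal S+\mathcal D)-\psi_\alpha(\mathcal S)\ge\sum_{n=1}^2\|P_{\mathbb U_n^\perp}D_{(n)}\|_F-O(\alpha^{-1})\|\mathcal D\|_F.$$
By the injectivity assumption, the sum is a norm on the space $\{\mathcal D:\mathcal D\times_1P_1\times_2P_2=0\}$. It dominates the last term once $\alpha$ is large. ■

For operators of full row rank and $L_1=L\le\min\{I',J'\}$, almost every scene (1.3) satisfies these hypotheses, for any $R$ and already for $K'=1$. The scenes of Example 5.3 satisfy them as well.

## 7. Conclusion.

We have determined, up to constants, the spectral ranks for which the convergence theory of TTNN fusion could be strengthened to exact recovery of a set of positive Tucker scenes of positive measure. For moderate spatial rank $L$, the best real transform extends the range $R\le K'$ by order $R^{3/2}/L$, and it gains nothing once $L\ge8R^{3/2}$. For explicit scenes and for large Gaussian scenes, a constant fraction of the texture is lost at every positive stationary point. A convex penalty that couples the bands avoids the obstruction when the operators are known.

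These results concern exact Tucker structure and do not contradict the empirical comparisons in [6]. They do not cover redundant transforms or TTNNs applied to groups of patches. The threshold for complex transforms and the best constants in Theorems 4.1 and 4.4 remain open.
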